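# Top-k SA-PEF under Partial Participation: Participation-Free Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a fraction $p$ of the clients is active in each round, error feedback (EF) reinjects stale residuals. Step-ahead partial error feedback (SA-PEF) removes a fraction $\alpha$ of the residual at each visit, and its known nonconvex guarantee pays a factor $1/p$. We determine how far this guarantee can be improved for Top-$k$ compression with ratio $\delta=d/k$. For every $\alpha>0$, the dependence on $p$ can be removed, even under adversarial participation. The best participation-free optimization term after $R$ rounds is $\Theta(\delta/(\alpha^2R))$ under cyclic participation. Under uniform sampling it is $\Theta(\delta/(\alpha R))$ when $\alpha\ge1/\delta$. The lower bounds use Top-$k$ itself, identical clients and exact gradients, and they allow both stepsizes and the number of local steps to be tuned. They also separate the two methods: in the worst case, EF is slower than SA-PEF by a factor $\Omega(\delta)$ under uniform sampling and by an unbounded factor under cyclic participation.

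## 1 Introduction

In federated learning (FL), a server and $K$ clients minimize

$$f(w)=\frac1K\sum_{i=1}^K f_i(w),\qquad w\in\mathbb R^d,$$

where only client $i$ can access $f_i$ (McMahan et al., 2017). Communication is reduced in two ways. The server contacts only $m=pK$ clients per round, and those clients compress their messages. EF stores what the compressor drops and adds it to the client's next message (Seide et al., 2014). When $p$ is small, that message is sent about $1/p$ rounds later, by which time the model has moved.

SA-PEF (Redie, Arablouei and Werner, 2026) shifts the local starting point by a fraction $\alpha$ of the residual and carries over only the rest. With Top-$k$ and partial participation, it outperforms EF in their experiments. Their analysis does not account for a large gap. Its optimization term is multiplied by $1/p$ for every $\alpha$. It also needs a smallness condition, which they report to hold at $\delta=1.005$, whereas the experiments use $\delta$ between 10 and 100.

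**Our approach.** We use a property of Top-$k$ that contraction does not capture: the entries it keeps are no larger than the entries it sends. As a result, a client's messages are positively correlated with its gradients when summed over its visits, however old the residuals are. We measure this correlation in two ways. One determines the largest safe stepsize, and the other determines the progress per unit of stepsize. We then construct objectives on which each estimate is attained up to a constant.

**Contributions.**

- *Upper bounds.* For every $\alpha>0$ and every compression ratio, we prove a stationarity bound that involves neither $p$ nor $K$. It allows local steps, gradient noise and bounded heterogeneity (Theorem 4.1).
- *Lower bounds.* Its optimization term is optimal in both $\alpha$ and $\delta$, for all $\alpha>0$ under cyclic participation and for $\alpha\ge1/\delta$ under uniform sampling (Theorem 4.2).
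- *Separation.* The same constructions show that no constant-stepsize tuning of EF matches SA-PEF.

| Participation | SA-PEF, $1/\delta\le\alpha\le1$ | EF, $\alpha=0$ |
|---|---|---|
| Full | $O(\delta)$ | $O(\delta)$ (Stich and Karimireddy, 2020) |
| Uniform sampling | $\Theta(\delta/\alpha)$ | $\Omega(\delta^2)$ |
| Cyclic | $\Theta(\delta/\alpha^2)$ | unbounded |

*Table 1. The best coefficient of $L(f(w_0)-\inf f)/R$ for Top-$k$ with identical $L$-smooth clients, in the worst case over $m$, $K$ and $R$.*

## 2 Related work

**Error feedback and compressed optimization.** EF was analyzed by Stich et al. (2018) and Karimireddy et al. (2019). Stich and Karimireddy (2020) related it to delayed gradients. Berg Thomsen et al. (2025, 2026) obtained exact strongly convex rates for worst-case contractive compressors under full participation. On a single objective, Top-$k$ descent also converges without any memory (Beznosikov et al., 2023).

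**Compression with partial participation.** Li and Li (2023) identified stale error compensation and proved an upper bound for Fed-EF with an extra factor $\sqrt{K/m}$. The bound for EF21 with client sampling has a factor $1/p$ (Fatkhullin et al., 2025). Cho et al. (2023) studied cyclic participation without compression.

**Step-ahead and decayed residuals.** The step-ahead shift is due to Xu et al. (2021), and residual decay appears in Wu et al. (2018). Moayedikia (2026a,b) studies the optimization error and the statistical bias that decay causes.

**Techniques.** Our correlation inequality is a passivity inequality in the sense of Willems (1972). Using passivity to obtain stability for every delay is a classical idea in control (Anderson and Spong, 1989). Inserting curvature between the points an algorithm visits is a standard lower-bound device (Cartis et al., 2010; Drori and Shamir, 2020).

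To our knowledge, this literature gives neither participation-free rates for Top-$k$ at every decay level nor matching lower bounds.

## 3 Algorithm

**Algorithm overview.** Fix $\alpha\in[0,1]$, a local stepsize $\eta_0$, a server stepsize $\eta$ and a number $T$ of local steps. Write

$$\lambda=1-\alpha,\qquad s=\eta_0LT,\qquad \gamma=\eta\eta_0T,\qquad h=L\gamma .$$

As in Redie et al. (2026), we assume $s\le1/8$ throughout. We measure residuals and messages in units of $\eta_0T$, which is harmless because Top-$k$ is positively homogeneous.

All residuals start at zero. In round $r$, each client $i$ in a set $M_r$ of size $m$ performs three steps.

1. *Preview.* It sets $y_0=w_r-\alpha\eta_0T\,e_r^i$.
2. *Local SGD.* It runs $y_{t+1}=y_t-\eta_0(\nabla f_i(y_t)+\xi_t)$ for $0\le t<T$, and sets $g_r^i=(y_0-y_T)/(\eta_0T)$.
3. *Compression.* It forms $u_r^i=\lambda e_r^i+g_r^i$, sends $c_r^i=\mathcal C(u_r^i)$, and stores $e_{r+1}^i=u_r^i-c_r^i$.

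Inactive clients keep their residuals. The server sets

$$w_{r+1}=w_r-\frac\gamma m\sum_{i\in M_r}c_r^i .$$

We call $y_0,\dots,y_{T-1}$ the *query points*. The case $\alpha=0$ is Fed-EF.

**Participation models.** Under *uniform sampling*, $M_r$ is a uniformly random set, independent of the past. Under *cyclic participation*, $N=K/m$ fixed groups take turns. Under *arbitrary participation*, $M_r$ may depend on the past in any way.

## 4 Convergence Analysis

**Definition 1 (Compressor).** $\mathcal C$ keeps the $k$ entries of largest modulus and sets the others to zero. Ties go to the lowest index. We write $\delta=d/k$.

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz, and $\Delta=f(w_0)-\inf f$ is finite.

**Assumption 2 (Stochastic gradients).** Given the past, including $M_r$, each noise vector $\xi_t$ has mean zero and second moment at most $\sigma^2$.

**Assumption 3 (Gradient dissimilarity).** There are $\beta\ge1$ and $\nu\ge0$ such that, for all $x$,

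$$\|\nabla f_i(x)-\nabla f(x)\|^2\le(\beta^2-1)\|\nabla f(x)\|^2+\nu^2 .$$

Under uniform sampling this is required only on average over $i$, which is the assumption of Redie et al. (2026). Otherwise it is required for each $i$.

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

**Theorem 4.1 (Participation-free bound).** *Let Assumptions 1–3 hold and let $\alpha>0$. Put*

$$\Lambda=\delta/\alpha\ \text{ for arbitrary participation},\qquad \Lambda=\delta+1/\alpha\ \text{ for uniform sampling}.$$

*If $L\gamma\le\alpha$ and $\beta^2-1+s^2\le\alpha/(9000\Lambda)$, then for all $m$, $K$ and $R$,*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\le\frac{400\,\Lambda\Delta}{\gamma R}+\frac{2000\,\Lambda}{\alpha}\Bigl(\nu^2+\frac{\sigma^2}T\Bigr).$$

The server stepsize lets us take $L\gamma=\alpha$ with $s$ as small as needed. To see whether the resulting first term can be improved, we remove noise and heterogeneity.

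**Definition 2 (Optimal coefficient).** Fix $\alpha,d,k,m,K$ and a participation model. For identical clients $f_i=f$ with exact gradients, let

$$\mathcal S_R(f)=\frac1{L\Delta}\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2,\qquad \mathcal M_R=\inf_{\eta,\eta_0,T:\ s\le1/8}\ \sup_{f,w_0}\ \mathcal S_R(f).$$

The supremum is over $L$-smooth $f$ with $0<\Delta<\infty$.

Replacing $f$ by $\rho^2f(\cdot/\rho)$ and $w_0$ by $\rho w_0$ changes $\Delta$ but not $\mathcal S_R$. Hence $\mathcal M_RL\Delta/R$ is the best guarantee available to any tuning, even one that knows $\Delta$, $R$, $m$ and $K$.

**Theorem 4.2 (Lower bounds).** *There is an absolute constant $c_0>0$ such that the following hold for every $k\ge1$, every integer $\delta\ge3$ and every $\alpha\in[0,1]$.*

*(i) Uniform sampling. Let $n=\lfloor\min\{\delta,1/\alpha\}\rfloor$, $m\le n$ and $K\ge2\delta n$. For all sufficiently large $R$,*

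$$\mathcal M_R\ge c_0\,\delta n/m .$$

*(ii) Cyclic participation. Let $a\in[\alpha,1]$ with $a>0$. There is $N_0(\alpha,a,\delta)$ such that, for every $m$, every $N\ge N_0$ and every $R\ge N\lceil a^{-2}\rceil$,*

$$\mathcal M_R\ge c_0\,\delta/a^2 .$$

The extra factors are caused by partial participation, as the next result shows.

**Proposition 1 (Full participation).** *If $m=K$ and $\alpha\ge1/\delta$, then $\mathcal M_R\le1280\,\delta$ for all $R$.*

**Discussion.** Take $L\gamma=\alpha$ in Theorem 4.1, $m=1$ in part (i), and $a=\alpha$ in part (ii). This gives

$$\sup_{m,K,R}\mathcal M_R=\begin{cases}\Theta(\delta/\alpha)&\text{under uniform sampling, for }1/\delta\le\alpha\le1,\\ \Theta(\delta/\alpha^2)&\text{under cyclic participation, for }0<\alpha\le1.\end{cases}$$

In particular, a fixed cyclic order is as bad as the worst adaptive schedule, up to a constant factor.

**Comparison to EF under partial participation.** At the value $\alpha=0.85$ used by Redie et al., the coefficient is $O(\delta)$ on every schedule. At $\alpha=0$, part (i) gives $\Omega(\delta^2)$ for $m=1$ and $K\ge2\delta^2$. In part (ii) we may then take $a$ arbitrarily small, so EF has no participation-free bound under cyclic participation.

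**Where the two powers of $\alpha$ come from.** A coordinate can accumulate about $1/\alpha$ gradients before it is sent. The resulting long steps can jump over every local minimum unless $L\gamma=O(\alpha)$. This costs one factor $1/\alpha$.

In a cyclic order, large gradients can also alternate in sign between a client's visits. They cancel inside the residual and are never sent, which costs the second factor. Random sampling prevents this exact cancellation.

**Remark 1 (Scope).** The lower bounds concern constant stepsizes and the averaged criterion of Redie et al. They do not concern the best iterate. The second term in Theorem 4.1 does not vanish with the stepsizes, and we do not claim that it is optimal. That theorem allows any $\nu$ and $\sigma$ but needs $\beta$ close to 1.

*Practical takeaway.* The protection against staleness comes from the factor $1-\alpha$ on the residual. The upper-bound proof treats the preview only as an error term. A stepsize $\gamma$ of order $\alpha/L$, with small local steps, needs no retuning as the population grows.

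## 5 Conclusion

For Top-$k$, the factor $1/p$ in the guarantee for SA-PEF can be replaced by $1/\alpha^2$ on every schedule. Under uniform sampling with $\alpha\ge1/\delta$, it can be replaced by $1/\alpha$. Neither replacement can be improved uniformly over $m$ and $K$.

Two questions remain open under uniform sampling. For $\alpha<1/\delta$, our bounds leave a gap between $\delta^2$ and $1/\alpha^2$. Our lower bound also weakens as $m$ grows, and we do not know whether large cohorts really help.

## References

- R. Anderson and M. Spong. Bilateral control of teleoperators with time delay. *IEEE Trans. Automatic Control*, 1989.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. Tight analyses of first-order methods with error feedback. arXiv:2506.05271, 2025.
- D. Berg Thomsen, A. Taylor and A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594, 2026.
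- A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. *JMLR*, 2023.
- C. Cartis, N. Gould and P. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.
- Y. J. Cho et al. On the convergence of federated averaging with cyclic client participation. arXiv:2302.03109, 2023.
- Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- I. Fatkhullin, I. Sokolov, E. Gorbunov, Z. Li and P. Richtárik. EF21 with bells & whistles. *JMLR*, 2025. arXiv:2110.03294.
- S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.
- X. Li and P. Li. Analysis of error feedback in federated non-convex optimization with biased compression. *ICML*, 2023. arXiv:2211.14292.
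- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- A. Moayedikia. Dimension-free buffer bounds for compressed-momentum error feedback. arXiv:2611.25463, 2026a.
- A. Moayedikia. Statistical inference for federated learning with compressed communication and decayed error feedback. arXiv:2612.43280, 2026b.
- D. K. Redie, R. Arablouei and S. Werner. SA-PEF: Step-ahead partial error feedback for efficient federated learning. *TMLR*, 2026. We refer to the version arXiv:2601.20738.
- F. Seide et al. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. *Interspeech*, 2014.
- S. Stich, J.-B. Cordonnier and M. Jaggi. Sparsified SGD with memory. *NeurIPS*, 2018.
- S. Stich and S. P. Karimireddy. The error-feedback framework. *JMLR*, 2020.
- J. Willems. Dissipative dynamical systems, part I. *Arch. Rational Mech. Anal.*, 1972.
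- J. Wu, W. Huang, J. Huang and T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. *ICML*, 2018.
- A. Xu, Z. Huo and H. Huang. Step-ahead error feedback for distributed training with compressed gradient. *AAAI*, 2021.

## A Proof of Convergence Results

For arrays indexed by rounds and active clients, define

$$\langle x,y\rangle_R=\mathbb E\sum_{r<R}\frac1m\sum_{i\in M_r}\langle x_r^i,y_r^i\rangle,\qquad\|x\|_R^2=\langle x,x\rangle_R .$$

We use the arrays $e,g,u,c$, as well as $G_r^i=G_r=\nabla f(w_r)$ and $(e^+)_r^i=e_{r+1}^i$. Set

$$D=\langle g,c\rangle_R,\qquad\mathcal E=\|g-G\|_R,\qquad B=\frac1m\sum_{i=1}^K\mathbb E\|e_R^i\|^2 .$$

At each visit, a client's residual is either zero or the value stored at its previous visit. Also, $\|u\|^2\le\delta\|\mathcal C(u)\|^2$ for every $u$. Therefore

$$\|e\|_R\le\|e^+\|_R\le\|u\|_R\le\sqrt\delta\,\|c\|_R,\qquad\alpha\|e\|_R\le\|g\|_R.\tag{1}$$

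The last inequality follows from $\|u\|_R\le\lambda\|e\|_R+\|g\|_R$.

### A.1 Proof of Theorem 4.1

Sum the descent lemma over the rounds and apply Jensen's inequality to the averaged message. Since $L\gamma\le\alpha$,

$$\frac\Delta\gamma\ge\langle G,c\rangle_R-\frac{L\gamma}2\|c\|_R^2\ge D-\mathcal E\|c\|_R-\frac\alpha2\|c\|_R^2\ge D-\frac{3\alpha}4\|c\|_R^2-\frac{\mathcal E^2}\alpha .$$

Lemma 1 gives $\alpha\|c\|_R^2\le D$, so

$$D\le4\Delta/\gamma+4\mathcal E^2/\alpha.\tag{2}$$

Next, we claim that

$$\|G\|_R^2\le49\,\Lambda\,(D+\mathcal E^2).\tag{3}$$

Under arbitrary participation, (1) gives $\|g\|_R\le\|u\|_R+\|e\|_R\le2\sqrt\delta\|c\|_R$. Hence $\|G\|_R^2\le8\delta D/\alpha+2\mathcal E^2$, which implies (3). Under uniform sampling, (3) is Lemma 3.

Put $\zeta^2=\nu^2+\sigma^2/T$. Combining (2), (3) and Lemma 2 gives

$$\|G\|_R^2\le\frac{196\Lambda\Delta}\gamma+\frac{245\Lambda}\alpha\Bigl[18(\beta^2-1+s^2)\|G\|_R^2+4R\zeta^2\Bigr].$$

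By hypothesis, the coefficient of $\|G\|_R^2$ on the right is less than $1/2$. Rearranging and dividing by $R$ proves the theorem. ∎

### A.2 Lemmas

**Lemma 1 (Passivity of Top-$k$).** *Under any participation,*

$$\|\mathcal C(e)\|_R\le\|c\|_R,\qquad\alpha\|c\|_R^2\le D,\qquad B\le2\delta D .$$

*Proof.* The map $x\mapsto\|\mathcal C(x)\|=\max_{|S|=k}\|x_S\|$ is a norm, and

$$|\langle x,v\rangle|\le\|\mathcal C(x)\|\,\|v\|\quad\text{for every $k$-sparse }v.\tag{4}$$

Fix a client that is visited at least once. Number its visits $l=1,\dots,J$, and let $e_l,g_l,u_l,c_l$ be its variables at visit $l$. Then $e_1=0$. For $l\ge2$, the vector $e_l$ is $u_{l-1}$ with some entries set to zero, so $\|\mathcal C(e_l)\|\le\|c_{l-1}\|$. This proves the first claim.

Since $\langle u_l,c_l\rangle=\|c_l\|^2$, inequality (4) gives

$$\sum_{l}\langle g_l,c_l\rangle\ge\sum_l\|c_l\|^2-\lambda\sum_{l\ge2}\|c_{l-1}\|\|c_l\|\ge\alpha\sum_l\|c_l\|^2+\frac\lambda2\|c_J\|^2 .$$

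The right side is at least $\alpha\sum_l\|c_l\|^2$. It is also at least $\frac12\|c_J\|^2$, and the client's final residual has squared norm at most $\delta\|c_J\|^2$. Summing over clients and taking expectations gives the other two claims. ∎

**Lemma 2 (Local drift).** *We have $\mathcal E^2\le18(\beta^2-1+s^2)\|G\|_R^2+4R\zeta^2$.*

*Proof.* Let $\hat g_r^i=\nabla f_i(w_r)+\frac1T\sum_t\xi_t$ and $Z=L\max_{t<T}\|y_t-w\|_R$. Smoothness gives $\|g-\hat g\|_R\le Z$. Moreover,

$$\frac{w_r-y_t}{\eta_0T}=\alpha e_r^i+\frac1T\sum_{j<t}\bigl(\nabla f_i(w_r)+\xi_j\bigr)+\frac1T\sum_{j<t}\bigl(\nabla f_i(y_j)-\nabla f_i(w_r)\bigr).$$

By (1), the first term has norm at most $\|\hat g\|_R+Z$. The noise vectors are martingale differences, so the second term has norm at most $\|\hat g\|_R$. The third has norm at most $Z$.

Thus $Z\le2s(\|\hat g\|_R+Z)$, and $s\le1/8$ gives $Z\le3s\|\hat g\|_R$. It follows that

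$$\mathcal E\le(1+3s)\|\hat g-G\|_R+3s\|G\|_R .$$

Assumptions 2 and 3 give $\|\hat g-G\|_R^2\le(\beta^2-1)\|G\|_R^2+R\zeta^2$. Square the last display and use $2(1+3s)^2\le4$. ∎

**Lemma 3 (Random sampling prevents cancellation).** *Under uniform sampling with $L\gamma\le\alpha$, we have $\|G\|_R\le7Y$, where $Y^2=(\delta+1/\alpha)(D+\mathcal E^2)$.*

*Proof.* By (1) and Lemma 1,

$$\|c\|_R^2+\alpha\|e\|_R^2\le Y^2,\qquad B\le2Y^2,\qquad\mathcal E^2/\alpha\le Y^2.\tag{5}$$

Let $z=e^+-e=g-\alpha e-c$. Then (5) gives $\|G-z\|_R\le3Y$.

Let $\bar e_r=\frac1K\sum_ie_r^i$. For quantities fixed before $M_r$ is drawn, the expected average over $M_r$ equals the average over all clients. With convexity of $\|\mathcal C(\cdot)\|^2$, this gives

$$\langle e-\bar e,G\rangle_R=0,\qquad\|e-\bar e\|_R^2+\|\bar e\|_R^2=\|e\|_R^2,\qquad\|\mathcal C(\bar e)\|_R\le\|\mathcal C(e)\|_R.\tag{6}$$

*Case $p\le1/2$.* Consider the variance of the residuals across clients, $V_r=\frac1K\sum_i\|e_r^i\|^2-\|\bar e_r\|^2$. Expanding both squares and applying Jensen's inequality,

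$$V_{r+1}-V_r\ge\frac pm\sum_{i\in M_r}\Bigl(2\langle e_r^i-\bar e_r,z_r^i\rangle+(1-p)\|z_r^i\|^2\Bigr).$$

Sum over $r$, and use $V_0=0$, $\mathbb EV_R\le pB$ and (6). This yields

$$\tfrac12\|z\|_R^2\le B+2\langle e-\bar e,\ \alpha e+c+G-g\rangle_R .$$

By (4), (6) and Lemma 1, $\langle e-\bar e,c\rangle_R\le2\|c\|_R^2$. Hence

$$\tfrac12\|z\|_R^2\le B+2\alpha\|e\|_R^2+4\|c\|_R^2+2\|e\|_R\,\mathcal E\le8Y^2 .$$

So $\|z\|_R\le4Y$ and $\|G\|_R\le7Y$.

*Case $p>1/2$.* The average of $z_r^i$ over $M_r$ is $(\bar e_{r+1}-\bar e_r)/p$. Summation by parts gives

$$\langle G,z\rangle_R=\frac1p\,\mathbb E\Bigl[\langle G_{R-1},\bar e_R\rangle-\sum_{r=1}^{R-1}\langle G_r-G_{r-1},\bar e_r\rangle\Bigr]\le2\sqrt B\,\|G\|_R+2L\gamma\|c\|_R\|e\|_R .$$

By (5), this is at most $3Y\|G\|_R+2Y^2$. Hence $\|G\|_R^2\le6Y\|G\|_R+2Y^2$, which implies $\|G\|_R\le7Y$. ∎

### A.3 Proof of Proposition 1

Choose $T=1$, $L\gamma=\alpha/20$ and $s=1/(20\sqrt\delta)$. All clients have the same state, so we drop the client index. Put $v=g-\alpha e$. The usual virtual iterate $x_r=w_r-\gamma e_r$ (Stich et al., 2018) satisfies $x_{r+1}=x_r-\gamma v_r$.

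Expanding the squares and using $\|u\|_R^2-\|e\|_R^2\ge\|c\|_R^2$ gives

$$2\langle g,v\rangle_R=(1+\lambda)\|v\|_R^2+\alpha\bigl(\|u\|_R^2-\|e\|_R^2\bigr)\ge\|v\|_R^2+\frac\alpha\delta\|u\|_R^2=:P .$$

Since $g=\alpha u+\lambda v$, Cauchy–Schwarz gives $\|g\|_R^2\le(\alpha\delta+1)P\le2\alpha\delta P$. Also, $\mathcal E\le s\alpha\|e\|_R\le s\|g\|_R\le0.08\sqrt P$.

Let $t=\gamma/\alpha=1/(20L)$, and consider the upper Moreau envelope

$$H(x)=\max_y\Bigl\{f(y)-\frac{\|y-x\|^2}{2t}\Bigr\}.$$

The maximizer solves $y-t\nabla f(y)=x$ and is 2-Lipschitz in $x$, and $\nabla H(x)=\nabla f(y)$. So $H$ is $2L$-smooth and $\nabla H(w_r-tG_r)=G_r$. Furthermore, $H\ge f$ and $H(w_0)\le f(w_0)+\|G_0\|^2/(2L)\le f(w_0)+\Delta$.

Because $x_r-(w_r-tG_r)=t(G_r-\alpha e_r)$, we have $\|\nabla H(x)-g\|_R\le0.1\|v\|_R+1.1\mathcal E$. The descent lemma for $H$ now gives

$$2\Delta/\gamma\ge\langle\nabla H(x),v\rangle_R-L\gamma\|v\|_R^2\ge(0.5-0.1-0.09-0.05)P\ge P/4 .$$

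Therefore $\|G\|_R^2\le4\|g\|_R^2\le8\alpha\delta P\le1280\,\delta L\Delta$. ∎

## B Proof of Lower Bounds

We fix a tuning $(\eta,\eta_0,T)$ and construct $f$. Unless stated otherwise, $w_0=0$.

Two of the constructions are written for Top-1 in $\mathbb R^\delta$. In the runs we use, the compressor's input always has a unique entry of largest modulus. To pass to Top-$k$ in $\mathbb R^{k\delta}$, sum $k$ copies of the function on disjoint blocks of variables. Top-$k$ then selects that entry in every block. Both $\Delta$ and $\|\nabla f\|^2$ are multiplied by $k$, so the lower bounds carry over.

### B.1 Very large and small stepsizes

**Lemma 4.** *Consider uniform sampling or cyclic participation.*

*(a) If $h\ge4$, some $f$ has $\mathcal S_R(f)\ge2R$.*

*(b) For every positive integer $R_1\le\min\{R,1/p\}$, some $f$ has*

$$\mathcal S_R(f)\ge\frac{R_1}{2+8hR_1/\delta}.$$

*Proof.* (a) Take $f(x)=Lx_1^2/2$ and $w_0=(1,0,\dots,0)$. All residuals stay zero, and $w_{r+1}=(1-\eta\kappa)w_r$ with $\kappa=1-(1-\eta_0L)^T\ge s/2$. Since $\eta\kappa\ge h/2\ge2$, the gradient norm never decreases.

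(b) First run the method on the linear function $\ell(x)=\langle\mathbf 1,x\rangle$ in $\mathbb R^d$. At a client's $l$-th visit, the entries of $u$ lie in $[0,l]$, so $0\le\ell(c)\le kl$. In any round $r<R_1$, the expected visit number of an active client is at most $1+pr\le2$. By Markov's inequality, with probability at least $1/2$,

$$\ell(w_r)\ge-4\gamma kR_1\quad\text{for all }r\le R_1 .$$

The entries of $\alpha e$ lie in $[0,1]$. On this event, all query points in these rounds therefore satisfy $\ell\ge-A$, where $A=4\gamma kR_1+2\eta_0Td$.

Now let $f=\psi\circ\ell$, where

$$\psi(0)=0,\qquad\psi'(y)=\min\bigl\{1,\max\{0,\,1+L(y+A)/d\}\bigr\}.$$

This function is $L$-smooth and agrees with $\ell$ on $\{\ell\ge-A\}$. It has $L\Delta=LA+d/2\le4hkR_1+d$. On the event above the two runs coincide, so $\sum_{r<R}\mathbb E\|\nabla f(w_r)\|^2\ge dR_1/2$. ∎

### B.2 Proof of Theorem 4.2(i)

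If $h\ge4$, use Lemma 4(a). If $h\le48m/n$, use Lemma 4(b) with $R_1=\lceil\delta n/m\rceil\le2\delta n/m\le1/p$. This gives $\mathcal S_R\ge\delta n/(770m)$.

It remains to treat $48m/n<h<4$. Here $n>12$, so $\lambda>0$. We construct a function on which, with probability at least $1/2$, the gradient at the iterates never changes.

**A linear run.** Let $q_l=1+\lambda+\dots+\lambda^{l-1}$. Since $\alpha\le1/n$, we have $n/3\le q_n\le n$. Choose slopes $1\ge b_1>\dots>b_n\ge1/2$ so close together that $b_nq_{l+1}>b_1q_l$ for all $l<n$.

Run the method with Top-1 on $\sum_{j\le n}b_jx_j$. By the choice of slopes, each client sends the coordinates $1,\dots,n$ in rotation. At its $l$-th visit it sends coordinate $j\equiv l\pmod n$, with value $b_jq_{\min\{l,n\}}$.

Let $R_2=n\lceil p^{-1}\ln(2Kn)\rceil$, and split the first $R_2$ rounds into $n$ equal windows. By a union bound, with probability at least $1/2$ every client is sampled in every window. On this event, for all $r\ge R_2$, coordinate $j$ of $w_r$ lies in the lattice

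$$\mathcal L_j=-\frac{\gamma Kb_jq_j}m+P_j\mathbb Z,\qquad P_j=\frac{\gamma b_jq_n}m\in\Bigl[\frac{16b_j}L,\ \gamma n\Bigr].$$

For $r<R_2$, this coordinate is at least $-\gamma nR_2$. In every round, coordinate $j$ of a query point lies below that of $w_r$ by an amount between $0$ and $2\eta_0Tb_j\le P_j/2$.

**Bounding the function below.** Define $\phi_j$ by $\phi_j(0)=0$ and $\phi_j'=b_j$, with the following modification. For each $x\in\mathcal L_j$ with $x\le-\gamma nR_2$, subtract from $\phi_j'$ a symmetric triangular bump of height $4b_j$ on $[x-P_j,\,x-P_j/2]$.

Each bump has slope $16b_j/P_j\le L$ and area $b_jP_j$. So $\phi_j$ is $L$-smooth and is periodic below the largest such $x$. Hence $\phi_j\ge-\gamma n(R_2+2)$.

Let $f(x)=\sum_{j\le n}\phi_j(x_j)$, so that $\Delta\le\gamma n^2(R_2+2)$. On the event above, no iterate or query point enters the interior of a bump. The run therefore equals the linear run, and $\|\nabla f(w_r)\|^2\ge n/4$ for all $r$. Since $h<4$,

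$$\mathcal S_R(f)\ge\frac R{32\,n(R_2+2)}.$$

This is at least $\delta n$ once $R\ge32\delta n^2(R_2+2)$, a threshold that does not depend on the tuning. ∎

### B.3 Proof of Theorem 4.2(ii)

Let $J=\lceil a^{-2}\rceil$ and take $N_0\ge\delta J$. If $h\ge4$, use Lemma 4(a). If $h\le64a^2$, Lemma 4(b) with $R_1=\delta J$ gives $\mathcal S_R\ge\delta J/1026$.

We may thus assume $64a^2<h<4$. Then $\alpha\le a<1/4$ and $\eta=h/s\ge a^2$. Below, the constants in $O(\cdot)$ and the meaning of "large $N$" depend only on $(\alpha,a,\delta)$. All clients in a group have the same state.

**Step 1: an ideal run.** Cycle $j$ consists of rounds $jN,\dots,(j+1)N-1$. In even cycles, call coordinate 1 *moving* and coordinate 2 *waiting*. In odd cycles, exchange the two. Call the other $\delta-2$ coordinates *silent*.

Define two sequences of gradients.

- $\Gamma_j^0=(3,2,0,\dots,0)$ for all $j$.
- $\Gamma_0^1=\Gamma_0^0$. For $j\ge1$, $\Gamma_j^1$ has moving entry $2a$, waiting entry $1$, and all silent entries equal to $(-1)^j/2$.

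Suppose a client receives one of these sequences and always sends the moving coordinate. The moving and waiting entries of its input $u$ are then as follows.

| | $j=0$ | $j=1$ | even $j\ge2$ | odd $j\ge3$ |
|---|---|---|---|---|
| $\Gamma^0$ | $(3,\,2)$ | $(2+2\lambda,\,3)$ | $(3+3\lambda,\,2)$ | $(2+2\lambda,\,3)$ |
| $\Gamma^1$ | $(3,\,2)$ | $(2a+2\lambda,\,1)$ | $(2a+\lambda,\,1)$ | $(2a+\lambda,\,1)$ |

The silent entries are alternating sums with nonincreasing weights, so their modulus is at most $1/2$. Thus the moving entry lies in $[1+a,6]$ and exceeds the modulus of every other entry by at least $a$. By linearity, the same holds for any fixed convex combination of the two sequences. So Top-1 does select the moving coordinate.

Choose a smooth $\theta:[0,1]\to[0,1]$ that vanishes near $0$ and $1$ and equals $1$ on $[a,1-a]$. For $0\le j<J$ and $t\in[0,1)$, put

$$\Gamma(j+t)=(1-\theta(t))\,\Gamma_j^0+\theta(t)\,\Gamma_j^1 .$$

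Let $c(j+t)$ be the message in cycle $j$ of a client that receives $\Gamma(t),\Gamma(1+t),\dots$. Define

$$W(\tau)=-\int_0^\tau c,\qquad\Phi(\tau)=-\int_0^\tau\langle\Gamma,c\rangle .$$

The path $W$ is a monotone staircase with one leg per cycle. The function $\Phi$ is decreasing. It falls by $9$ in cycle $0$ and by at most $6(2a+3\cdot2a)=48a$ in each later cycle.

**Step 2: a function with these gradients.** On leg $j$, the time $\tau$ is a smooth function of the moving coordinate. Near that leg, use this function to define $\tau=\tau(x)$, and set

$$F(x)=\Phi(\tau)+\langle\Gamma(\tau),\,x-W(\tau)\rangle .$$

Since $\Phi'=\langle\Gamma,W'\rangle$, we have $\nabla F(W(\tau))=\Gamma(\tau)$.

Near each corner and each endpoint of the path, $\Gamma$ is constant. The formula is then affine in $x$, and it is the same for both legs that meet at a corner. So these definitions give one smooth function on a neighbourhood of the path.

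Let $U_j$ be the open $\rho$-neighbourhood of leg $j$. Choose $\rho\le1/4$ so small that $F$ is defined on every $U_j$ and

$$F\ge-10-48aj\quad\text{on }U_j.\tag{7}$$

Multiply $F$ by a smooth cutoff with values in $[0,1]$ that equals $1$ near the path and is supported in $\bigcup_jU_j$. Then $F\in C_c^\infty(\mathbb R^\delta)$, $F(0)=0$, and (7) still holds. This $F$ depends on neither $N$ nor the tuning.

**Step 3: the actual run follows the ideal run.** Run SA-PEF on

$$f_0(x)=\gamma N\,F\bigl(x/(\gamma N)\bigr).$$

Its smoothness constant is $O(1/(\gamma N))=O(L/N)$, which is at most $L/2$ for large $N$.

Both $\|g\|$ and $\alpha\|e\|$ are at most $\sup\|\nabla F\|$. So the query points of round $r$ lie within $O(\eta_0T)=O(\gamma)$ of $w_r$. Let

$$\varepsilon_r=\max_{r'\le r}\bigl\|w_{r'}/(\gamma N)-W(r'/N)\bigr\| .$$

Every gradient evaluated in round $r<JN$ equals $\Gamma(r/N)+O(\varepsilon_r+1/N)$.

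Suppose all earlier selections were the ideal ones. The active group has had at most $J$ visits, so its input $u$ is within $O(\varepsilon_r+1/N)$ of the ideal input. While this error is below $a/2$, the current selection is also ideal. Since $c(\cdot)$ is Lipschitz within each cycle, we then have

$$\varepsilon_{r+1}\le\varepsilon_r+O(\varepsilon_r/N+1/N^2).$$

The discrete Grönwall inequality gives $\varepsilon_r=O(1/N)$ for $r\le JN$. For large $N$ the error thus stays below $a/2$, and the induction closes.

Call round $r$ *central* if $r/N-j\in[1/3,2/3]$ for some $1\le j<J$. For large $N$, each such cycle has at least $N/4$ central rounds. In each of them $\|\nabla f_0(w_r)\|^2\ge\delta/8$, because $\|\Gamma_j^1\|^2\ge\delta/4$. Hence

$$\sum_{r<R}\|\nabla f_0(w_r)\|^2\ge JN\delta/64.\tag{8}$$

**Step 4: the case $h\le6144a$.** By (7) and $aJ\ge1$,

$$L\Delta\le hN(10+48aJ)\le58\,haJN .$$

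With (8), this gives $\mathcal S_R(f_0)\ge\delta/(3712\,ha)\ge c_0\delta/a^2$.

**Step 5: the case $h>6144a$.** We add ramps that restore the lost function value without changing the run.

In each central round, the server lowers the moving coordinate by at least $\gamma$. Take the interval of length $\gamma/2$ centred in this move. Its *ramp* is a function of that coordinate which equals $0$ above the interval and $L\gamma^2/32$ below it. On the interval, its derivative is a symmetric triangular bump with slopes $\pm L/2$.

Let $Q$ be the sum of all ramps. Intervals in the same coordinate are disjoint, so $Q\ge0$ is $L/2$-smooth. The ramps of one cycle have total height at least

$$\frac N4\cdot\frac{L\gamma^2}{32}=\frac{\gamma Nh}{128}\ge48a\,\gamma N.\tag{9}$$

We check that no iterate or query point of the first $JN$ rounds lies inside a ramp interval of cycle $j$. All distances below are in the moving coordinate of cycle $j$.

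- Suppose $r/N-j\in[1/4,3/4]$. For large $N$, the moving entry of the active residual has modulus at most $3$, and the moving entry of each evaluated gradient has modulus at most $3a$. So the query points are within $6a\eta_0T<a/L<\gamma/4$ of $w_r$. The ramp intervals are at least $\gamma/4$ from $w_r$.
- In every other round, monotonicity of the coordinates puts $w_r$ at least $\gamma(N/12-2)$ from these intervals. The query points are within $O(\gamma)$ of $w_r$, so they miss the intervals for large $N$.

Thus $f=f_0+Q$ is $L$-smooth and produces the same first $JN$ rounds, with the same gradients at the iterates. In particular, (8) holds for $f$.

It remains to bound $f$ below. Outside the support of $f_0$ we have $f\ge0$. Suppose instead that $x/(\gamma N)\in U_j$. During the last third of each cycle the ideal path moves by at least $1/3$, whereas $\rho\le1/4$. So for large $N$, the point $x$ lies beyond all ramps of cycles $1,\dots,j-1$. By (7) and (9),

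$$f(x)\ge\gamma N\bigl(-10-48aj+48a(j-1)\bigr)\ge-22\,\gamma N .$$

Since $f(0)=0$ and $h<4$, we obtain $L\Delta\le88N$. Finally, (8) gives

$$\mathcal S_R(f)\ge\frac{J\delta}{5632}\ge\frac{\delta}{5632\,a^2}. \qquad ∎$$
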